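\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\bf Sharp Order Bounds for Spectral Peaks\\ of Renewal ARMA Count Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koshkin and Cui showed that nonlattice lifetimes with rational generating functions produce causal and invertible ARMA count series. We determine the order that this method needs to produce a spectral peak. Consider a finite sum of independent stationary renewal processes with nonlattice lifetimes of finite mean, identically distributed or not. Suppose that the sum is ARMA$(p,q)$ and that its spectral density, normalized to have mean one, is at least $H\ge2$ at $\alpha$ cycles per time step. We prove that $\max(p,q)$ is at least an absolute constant times $\min_{k\ge1}(k+H\|k\alpha\|)$, where $\|\cdot\|$ is the distance to the nearest integer. Explicit binomial series attain this bound up to an absolute constant for every $\alpha$ and $H$. For badly approximable $\alpha$ the bound grows like $\sqrt H$, although order two suffices for binomial series that are not built from renewals. For identically distributed lifetimes we also find, up to absolute constants, the largest and smallest gain of the ARMA filter for every frequency and every bound on the order.
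\end{abstract}

\noindent Keywords: Count series; Autoregressive moving average; Renewal processes; Spectral density; Diophantine approximation.

\vspace{.12in}
\noindent MSC primary 62M10, secondary 60K05, 60E10

\section{Introduction}

Count data are often cyclic, and an autoregressive moving average (ARMA) model describes a cycle by a peak of its spectral density. Blight (1989) and Cui and Lund (2009) generate count series by adding independent renewal processes, see Jia et al.\ (2021) for later developments. Koshkin and Cui (2011) proved that copies of a nonlattice lifetime with a rational generating function always give a causal and invertible ARMA series. Their theorem does not say which ARMA models arise. For this inverse problem there are sufficient conditions based on log-convexity, see Zamparo (2021), and necessary inequalities for the terms of a renewal sequence, such as that of Bloomfield (1971). Neither involves the ARMA order.

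We show that the renewal method has an arithmetic limitation and determine its size. A Gaussian series of order two can have a peak of any height at any frequency, and so can a suitable binomial series. For sums of independent renewal processes with nonlattice lifetimes of finite mean, the least order that allows height $H\ge2$ at frequency $\alpha$ is, up to absolute constants,
\[
\min_{k\ge1}\,(k+H\|k\alpha\|),
\]
see Theorem~\ref{T:order}. The summands may have different lifetimes, and only their sum has to be ARMA. The proof rests on an inequality, linear in the spectral density, by which a peak at $\alpha$ forces peaks at a fixed proportion of its harmonics.

For identically distributed lifetimes we also show how far causality and invertibility can be strengthened. Nothing can be added about either characteristic polynomial alone, since every real polynomial with constant term one and zeros outside the unit circle occurs in both roles (Theorem~\ref{T:roots}). Their ratio, however, obeys two-sided bounds that depend only on the order and the frequency, and these are sharp up to absolute constants (Theorem~\ref{T:binom}).

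The closest earlier results that we know are those of Dmitriev and Dynkin (1946) and Karpelevich (1951). They imply that eigenvalues of $n$-state Markov chains can approach the unit circle only at roots of unity of order at most $n$. They do not apply here, because the ARMA order does not bound the number of states of an underlying chain. Indeed, by Theorem~\ref{T:roots} an autoregressive zero can lie anywhere outside the unit circle already at order two. One of our extremal examples uses a discrete version of the concentrated matrix-exponential distributions of Horv\'ath et al.\ (2020) and Battagliola and Peralta (2026a,b).

Section~\ref{s2} sets up the model. Section~\ref{s3} states the main results and relates the ARMA order to the lifetime. The bounds are proved in Section~\ref{s4}, and Section~\ref{s5} constructs series that attain them. We close with some open questions.

\section{Superposed renewal processes}\label{s2}

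Background on renewal processes can be found in Feller (1968). A lifetime $L$ takes values in $\{1,2,\ldots\}$, with $P(L=j)=f_j$, finite mean $\mu$ and generating function $F(z)=\sum_jf_jz^j$. Unless stated otherwise, lifetimes are \emph{nonlattice}, that is, not supported on any progression $a+d\Z$ with $d\ge2$. Equivalently, $|F(z)|<1$ on the unit circle except at $z=1$. Koshkin and Cui (2011) state the condition with $a=0$, but this is the form that their proof uses. It holds whenever $f_1,f_2>0$.

Let $X_{1,t},\ldots,X_{M,t}$ be the renewal indicators of independent stationary renewal processes, whose lifetimes have generating functions $F_i$ and means $\mu_i$. We call $Y_t=\sum_iX_{i,t}$ a \emph{superposition}, and a \emph{binomial renewal series} if all $F_i$ equal the same $F$. The renewal equation shows that the autocovariance $\gamma$ of $Y_t$ satisfies
\begin{equation}\label{e:cov}
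\sum_{h\ge0}\gamma(h)z^h=\sum_{i=1}^M\frac1{\mu_i}\left(\frac1{1-F_i(z)}-\frac1{\mu_i(1-z)}\right),\qquad |z|<1.
\end{equation}

Frequencies are points of the circle $\R/\Z$. We write $e(\alpha)=e^{2\pi i\alpha}$ and let $\|\alpha\|$ be the distance from $\alpha$ to $\Z$, so that $4\|\alpha\|\le|1-e(\alpha)|\le2\pi\|\alpha\|$. For a lifetime put
\[
\chi(\alpha)=F(e(\alpha)),\qquad D=1-\chi,\qquad \rho=\sqrt{1-|\chi|^2},\qquad g=\frac{\rho^2}{|D|^2}.
\]
The normalized spectral density of $Y_t$ is
\[
s(\alpha)=\frac1{\gamma(0)}\sum_{h=-\infty}^\infty\gamma(h)e(h\alpha),
\]
with Abel summation if the series is not absolutely convergent. White noise has $s\equiv1$. Taking real parts in \eqref{e:cov} and using $g=2\re(1/D)-1$ gives the formula of Blight (1989),
\begin{equation}\label{e:spec}
s(\alpha)=\frac1{\gamma(0)}\sum_{i=1}^M\frac{g_i(\alpha)}{\mu_i},\qquad\alpha\notin\Z.
\end{equation}
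For a binomial renewal series it reads $s=g/(1-1/\mu)$.

\section{ARMA order and spectral peaks}\label{s3}

We say that a stationary series is ARMA$(p,q)$ if
\[
G(z):=\sum_{h=-\infty}^\infty\gamma(h)z^h=\sigma^2\,\frac{\theta(z)\theta(1/z)}{\phi(z)\phi(1/z)},
\]
where $\phi$ and $\theta$ are real polynomials of degrees $p$ and $q$ with constant term $1$ and no common zeros, $\phi$ has no zeros in $|z|\le1$, and $\theta$ has none in $|z|<1$. We call $\max(p,q)$ the \emph{order} and
\[
\Gamma(\alpha)=\left|\frac{\theta(e(\alpha))}{\phi(e(\alpha))}\right|
\]
the \emph{gain}. For an ARMA series $s$ is continuous and $\int_0^1s=1$.

\begin{theorem}\label{T:order}
Let $\alpha\in\R$, $H\ge2$ and $N(\alpha,H)=\min_{k\ge1}(k+H\|k\alpha\|)$. Every ARMA superposition with nonlattice lifetimes of finite mean and $s(\alpha)\ge H$ has
\[
\max(p,q)\ge N(\alpha,H)/3464.
\]
Conversely, some binomial renewal series is ARMA with $s(\alpha)\ge H$ and $\max(p,q)\le C\,N(\alpha,H)$, where $C$ is an absolute constant.
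\end{theorem}

The quantity $N(\alpha,H)$ tends to infinity with $H$ for every irrational $\alpha$. By Dirichlet's theorem it is at most $2\sqrt H$. If $\alpha$ is badly approximable, say $k\|k\alpha\|\ge c_\alpha>0$ for all $k\ge1$, it is at least $2\sqrt{c_\alpha H}$.

The limitation does not come from the marginal distribution, as the familiar noisy rotation shows. Let $\Theta_t$ be a stationary random walk on $\R/\Z$ whose step is $\alpha$ with probability $r$ and uniform otherwise. Given the walk, draw independent Bernoulli variables with means $(1+\cos2\pi\Theta_t)/2$. Their autocorrelation at lag $h\ge1$ is $\frac12r^h\cos2\pi h\alpha$. A sum of $M$ independent copies of this sequence is binomial and ARMA of order at most two, and its $s(\alpha)$ tends to infinity as $r\to1$.

For identical lifetimes we can be more precise. For $n\ge1$ put
\[
\eta_n(\alpha)=\min_{1\le k\le n}\|k\alpha\|,\qquad
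\eta_n^*(\alpha)=\begin{cases}\eta_n(\alpha),&\|\alpha\|>1/(n+1),\\ 1/n,&\|\alpha\|\le1/(n+1).\end{cases}
\]
The pigeonhole principle gives $\eta_n\le1/(n+1)$. If $\|\alpha\|\le1/(n+1)$ then $\eta_n(\alpha)=\|\alpha\|$. We read $1/0$ as $\infty$.

\begin{theorem}\label{T:binom}
Let $n\ge2$, $\alpha\in\R$, $\eta=\eta_n(\alpha)$ and $\eta^*=\eta_n^*(\alpha)$. Every binomial renewal series with a nonlattice lifetime that is ARMA of order less than $n$ satisfies
\begin{equation}\label{e:bounds}
\frac{\eta^*}{30}\le\Gamma(\alpha)\le\frac{12}\eta,\qquad s(\alpha)\le\frac{41\,n}\eta.
\end{equation}
Over the same class of series, even if $f_1,f_2>0$ is required,
\begin{equation}\label{e:sharp}
\inf\Gamma(\alpha)\le4\eta^*,\qquad\sup\Gamma(\alpha)\ge\frac1{10\eta},\qquad\sup s(\alpha)\ge\frac{c\,n}\eta,
\end{equation}
where $c>0$ is an absolute constant.
\end{theorem}

Thus binomial renewal series of order less than $n$ have unbounded peaks at $\alpha$ exactly when $\alpha$ is a fraction with denominator at most $n$. For example, an arbitrarily high annual peak in monthly counts takes order $11$.

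Koshkin and Cui (2011, Theorem 1) proved that if $L$ is nonlattice and $F$ is rational, then the binomial renewal series is ARMA, with all zeros of $\phi$ and $\theta$ outside the unit circle. We need the following complement. The degree of $F=P/Q$, written in lowest terms, is $\max(\deg P,\deg Q)$.

\begin{lemma}\label{L:degree}
If a binomial renewal series is ARMA$(p,q)$, then $F$ is rational of degree $\max(p,q)+1$. Moreover, with $\kappa=\exp\int_0^1\log\rho^2$ and $v=\int_0^1\rho^2=1-\sum_jf_j^2$,
\begin{equation}\label{e:gain}
\Gamma(\alpha)=\frac{\rho(\alpha)}{\sqrt\kappa\,|D(\alpha)|}\quad(\alpha\notin\Z),\qquad\frac v2\le\kappa\le v.
\end{equation}
\end{lemma}

\begin{proof}
Outside the unit circle $G$ has $p$ finite poles and a pole of order $\max(q-p,0)$ at infinity. By partial fractions, the left side of \eqref{e:cov} is a rational function with exactly these poles. The function $1/(1-F)$ has in addition a simple pole at $z=1$, and its degree equals that of $F$.

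The functions $\phi$, $\theta$ and $1-F$ are analytic on the closed unit disc, have no zeros in the open disc, and equal $1$ at the origin. By Jensen's formula their moduli have geometric mean $1$ on the circle. Since $\Gamma^2$ is proportional to $g$, it follows that $\Gamma^2=g/\kappa$.

Jensen's inequality gives $\kappa\le v$. Finally,
\[
\rho^2(\alpha)=\sum_{j<k}f_jf_k\,|1-e((k-j)\alpha)|^2 .
\]
The weights $f_jf_k$ add up to $v/2$, and each $\log|1-e((k-j)\alpha)|$ has integral $0$. Concavity of the logarithm now gives $\kappa\ge v/2$.
\end{proof}

\section{Harmonic inequalities}\label{s4}

In this section we prove the lower bound of Theorem~\ref{T:order} and the inequalities \eqref{e:bounds}. We begin with classical facts about characteristic functions; compare Berg and Forst (1975).

\begin{lemma}\label{L:basic}
For every lifetime $\rho^2\le2|D|$, and
\begin{align}
|\chi(\alpha+\beta)-\chi(\alpha)\chi(\beta)|&\le\rho(\alpha)\rho(\beta),\label{e:cs}\\
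|D(\alpha+\beta)|&\le|D(\alpha)|+|D(\beta)|+\rho(\alpha)\rho(\beta).\label{e:step}
\end{align}
The functions $\rho$ and $\sqrt{|D|}$ are even and subadditive.
\end{lemma}

\begin{proof}
First, $\rho^2\le2(1-|\chi|)\le2|D|$. Since $\rho^2(\alpha)$ is the variance of $e(\alpha L)$, \eqref{e:cs} is the Cauchy--Schwarz inequality. Together with $|1-\chi(\alpha)\chi(\beta)|\le|D(\alpha)|+|D(\beta)|$ it gives \eqref{e:step}. Substituting $\rho\le\sqrt{2|D|}$ in \eqref{e:step} shows that $\sqrt{|D|}$ is subadditive. If $L'$ is an independent copy of $L$, then $2\rho^2(\alpha)=E|1-e(\alpha(L-L'))|^2$, so $\rho$ is subadditive by Minkowski's inequality. Evenness is clear.
\end{proof}

The lemma already restricts the spectra of superpositions. It gives $\rho(\alpha)\le\rho(2\alpha)+\rho(3\alpha)$ and $|D(k\alpha)|\le k^2|D(\alpha)|$. Hence by \eqref{e:spec} and Minkowski's inequality,
\begin{equation}\label{e:49}
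\sqrt{s(\alpha)}\le4\sqrt{s(2\alpha)}+9\sqrt{s(3\alpha)}\qquad\text{if }2\alpha,3\alpha\notin\Z.
\end{equation}
At the $k$th harmonic this argument loses a factor $k^4$ in $s$. The next lemma loses only the square, and it allows an arbitrary set of harmonics to be discarded.

\begin{lemma}\label{L:harm}
Let $K\ge1$, $\eta_K(\alpha)>0$ and $I\subset\{1,\ldots,K\}$. Every superposition satisfies
\[
\sum_{1\le k\le K,\ k\notin I}s(k\alpha)\ \ge\ \frac{K-3|I|}{54K^2}\,s(\alpha).
\]
\end{lemma}

\begin{proof}
The inequality is linear in $s$, so by \eqref{e:spec} it is enough to prove it for the function $g$ of one lifetime. Put $\rho_k=\rho(k\alpha)$ and $D_k=D(k\alpha)$, and let $R=\rho_l$ be the largest of $\rho_1,\ldots,\rho_K$. Iterating \eqref{e:step}, and then using $0<\rho_1\le R$ and $\rho_1^2\le2|D_1|$, we get
\[
|D_k|\le K(|D_1|+R\rho_1)\le3KR\,\frac{|D_1|}{\rho_1},\qquad1\le k\le K.
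\]
Therefore
\begin{equation}\label{e:point}
g(k\alpha)\ge\frac{\rho_k^2}{R^2}\cdot\frac{g(\alpha)}{9K^2}.
\end{equation}
For $1\le j\le K$ put $j'=|l-j|\in\{0,\ldots,K-1\}$. Subadditivity gives $R\le\rho_j+\rho_{j'}$, so $\rho_j^2+\rho_{j'}^2\ge R^2/2$. The map $j\mapsto j'$ is at most two-to-one. Hence for at least $K-3|I|$ values of $j$ neither $j$ nor $j'$ is in $I$. When we sum over these $j$, each index appears at most three times, and $\rho_0=0$. Thus
\[
3\sum_{1\le k\le K,\ k\notin I}\rho_k^2\ge(K-3|I|)\frac{R^2}2 .
\]
Combining this with \eqref{e:point} proves the lemma.
\end{proof}

The order enters through the following observation. A nonzero real trigonometric polynomial of degree at most $n$ has at most $2n$ zeros, counted with multiplicity. Consequently, for $n\ge1$, \emph{the set where a real trigonometric polynomial of degree at most $n$ is nonnegative has at most $n$ components in $\R/\Z$}.

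\begin{proof}[Proof of the lower bound in {\rm\bf Theorem~\ref{T:order}}]
Let $m$ be the order. Since $s(\alpha)\ge2$ the series is not white, so $m\ge1$. Put $\eta=\eta_{8m}(\alpha)$. We claim that
\begin{equation}\label{e:het}
s(\alpha)\,\eta\le3456\,m.
\end{equation}
This gives a $k\le8m$ with $H\|k\alpha\|\le3456m$, and hence $N(\alpha,H)\le3464m$.

To prove \eqref{e:het} we may assume $\eta>0$. Let
\[
T=\frac{s(\alpha)}{3456m^2},\qquad I=\{1\le k\le4m:\ s(k\alpha)\ge T\}.
\]
Suppose that $|I|\le m$. Then the left side in Lemma~\ref{L:harm} with $K=4m$ is less than $4mT=s(\alpha)/(864m)$, while the right side is at least this number. So $|I|>m$. Since $s$ is even, the set $\{s\ge T\}$ contains the points $\pm k\alpha$, $k\in I$. There are more than $2m$ of them, at mutual distances at least $\eta$.

The difference $s-T$ has the sign of a trigonometric polynomial of degree at most $m$, so $\{s\ge T\}$ has at most $m$ components. A component containing $j$ of our points has length at least $(j-1)\eta$. The set therefore has measure at least $m\eta$. Now $Tm\eta\le\int_0^1s=1$, which is \eqref{e:het}.
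\end{proof}

To avoid the loss from $n$ to a multiple of $n$ in Theorem~\ref{T:binom}, we work with $\rho$ and $D$ directly. Suppose that $\eta=\eta_n(\alpha)>0$ and that the minimum is attained at $k=b$. All our functions of interest are even, so after a change of sign of $\alpha$ we may write
\begin{equation}\label{e:approx}
\alpha=\frac ab+\frac\eta b,\qquad a\in\Z,\quad1\le b\le n.
\end{equation}
Here $\gcd(a,b)=1$, since a common factor could be cancelled to give a smaller value of $\|k\alpha\|$.

\begin{lemma}\label{L:sub}
Let $F=P/Q$ be rational of degree at most $n$, let $\eta=\eta_n(\alpha)>0$, and let $\omega$ be either $\rho$ or $\sqrt{|D|}$. Then
\[
\omega(t)\le(n+1)\,\omega(\alpha)\quad\text{for }|t|\le\eta,\qquad\text{and}\qquad\omega(\alpha)\ge\frac\eta2\max\omega .
\]
\end{lemma}

\begin{proof}
The set $\{\omega\le A\}$ is given by $|P|^2-(1-A^2)|Q|^2\ge0$ or by $A^4|Q|^2-|Q-P|^2\ge0$, so it has at most $n$ components. For $A=(n+1)\omega(\alpha)/2$ it contains, by subadditivity, the $n+1$ points
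\begin{equation}\label{e:pts}
k\alpha,\qquad-\lfloor n/2\rfloor\le k\le\lceil n/2\rceil,
\end{equation}
whose mutual distances are at least $\eta$. Two of them share a component, which therefore contains an arc of length $\eta$. Every $t$ with $|t|\le\eta$ is a difference of two points of this arc, so $\omega(t)\le2A$.

Now use \eqref{e:approx}. Any $x\in\R/\Z$ can be written as $la/b+y$ with $l\in\Z$ and $|y|\le1/(2b)$. Choose $k\equiv l\pmod b$ with $|k-by/\eta|\le b/2$. Then $\|x-k\alpha\|\le\eta/2$ and $|k|\le1/(2\eta)+n/2$. By the first claim and $n+1\le1/\eta$,
\[
\omega(x)\le\Bigl(\frac1{2\eta}+\frac n2+n+1\Bigr)\omega(\alpha)\le\frac2\eta\,\omega(\alpha).\qedhere
\]
\end{proof}

We also use the inequality of Spijker (1991): a rational function $F$ of degree at most $n$ without poles on the unit circle satisfies $\int_{|z|=1}|F'(z)|\,|dz|\le2\pi n\max_{|z|=1}|F(z)|$.

\begin{proof}[Proof of \eqref{e:bounds} in {\rm\bf Theorem~\ref{T:binom}}]
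By Lemma~\ref{L:degree}, $F$ has degree at most $n$. We may assume $\eta>0$. Indeed, for $\eta=0$ the only nontrivial claim is the lower bound at $\alpha\in\Z$, and it follows from nearby frequencies by continuity of $\Gamma$. Put $z=e(\alpha)$. Lemma~\ref{L:sub} and \eqref{e:gain} give
\begin{equation}\label{e:cramer}
\rho(\alpha)\ge\frac\eta2\sqrt v\ge\frac\eta2\sqrt\kappa .
\end{equation}

\emph{Lower bound on the gain.} Since $|D|\le2$, \eqref{e:cramer} gives $\Gamma(\alpha)\ge\eta/4$. It remains to treat $0<\alpha\le1/(n+1)$, where $\eta=\alpha$. Let $\epsilon=\rho(\alpha)$ and $K=\lfloor1/(2\epsilon)\rfloor$. For $0\le k\le K$ we have $\rho(k\alpha)\le1/2$ and so $|\chi(k\alpha)|\ge\sqrt3/2$. By \eqref{e:cs},
\[
|\chi((k+1)\alpha)-\chi(k\alpha)|\ge\frac{\sqrt3}2|D(\alpha)|-\frac\epsilon2 .
\]
By Spijker's inequality these $K+1$ increments add up to at most $2\pi n((K+1)\alpha+1)$. Dividing by $K+1>1/(2\epsilon)$ and using \eqref{e:cramer} and $\kappa\le1$, we get
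\[
\frac{\sqrt3}2|D(\alpha)|\le\frac\epsilon2+2\pi n(\alpha+2\epsilon)\le\Bigl(\frac12+8\pi n\Bigr)\frac\epsilon{\sqrt\kappa}.
\]
Hence $\Gamma(\alpha)\ge1/(30n)$.

\emph{Upper bound on the gain.} From $\rho^2\le2|D|$ we have
\begin{equation}\label{e:up}
\Gamma(\alpha)\le\frac2{\sqrt\kappa\,\rho(\alpha)}.
\end{equation}
Let $f_m=1-\delta$ be the largest of the $f_j$. If $\delta\ge1/2$, then $v\ge1/2$ and $\kappa\ge1/4$, so \eqref{e:cramer} and \eqref{e:up} give $\Gamma(\alpha)\le8\sqrt2/\eta<12/\eta$.

If $\delta<1/2$, write $F(\zeta)=(1-\delta)\zeta^m+\delta F_0(\zeta)$ with a probability generating function $F_0$. By Rouch\'e's theorem $F$ has $m$ zeros in the unit disc. Hence $m\le n$ and $|1-z^m|\ge4\eta$. Also $v\ge2\delta(1-\delta)$ and $|\chi|\ge1-2\delta$, so that
\[
\kappa\ge\delta(1-\delta),\qquad\rho^2\le4\delta(1-\delta)\le4\kappa.
\]
If $|D(\alpha)|\ge2\eta$, this gives $\Gamma(\alpha)\le1/\eta$. Otherwise $|\chi(\alpha)-z^m|\ge2\eta$. The variance of $z^L$ is at least the variance of its conditional mean given the indicator of $\{L=m\}$, so
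\[
\rho^2(\alpha)\ge\delta(1-\delta)|F_0(z)-z^m|^2=\frac{1-\delta}\delta\,|\chi(\alpha)-z^m|^2 .
\]
Thus $\kappa\rho^2(\alpha)\ge4(1-\delta)^2\eta^2\ge\eta^2$, and \eqref{e:up} gives $\Gamma(\alpha)\le2/\eta$.

\emph{Upper bound on the spectral density.} We use the standard argument for Kolmogorov's weak type inequality. For $A>0$ the function $A/(A+1-F)$ is analytic on the closed disc and has positive real part. Its real part is at least $1/2$ where $|1-F|\le A$, and its value at the origin is less than $A$. By the mean value property, $\{|D|\le A\}$ has measure at most $2A$.

The open arcs of length $\eta$ centered at the points \eqref{e:pts} are disjoint. By subadditivity and Lemma~\ref{L:sub}, $|D|\le\frac94(n+1)^2|D(\alpha)|$ on each of them. Hence $(n+1)\eta\le\frac92(n+1)^2|D(\alpha)|$ and
\[
g(\alpha)\le\frac2{|D(\alpha)|}\le\frac{9(n+1)}\eta .
\]
If $\mu\ge3/2$, then $s(\alpha)\le3g(\alpha)\le41n/\eta$. If $\mu<3/2$, we use instead $E|z^L-z|\le(\mu-1)|1-z|$. It implies $|D(\alpha)|\ge|1-z|/2$ and $\rho^2(\alpha)\le E|z^L-z|^2\le2(\mu-1)|1-z|$. Therefore $s(\alpha)\le8\mu/|1-z|\le3/\eta$.
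\end{proof}

\section{Extremal binomial ARMA time series}\label{s5}

We now construct series that attain the bounds of Section~\ref{s4}, and then show that the zeros of either characteristic polynomial can be prescribed.

It is convenient to compute with nonconstant lifetimes that may be lattice, defining $\Gamma$ by \eqref{e:gain} where $D\ne0$. This is harmless for the following reason. Let $F$ be rational, and let $\widetilde F$ generate a lifetime with $\widetilde f_1,\widetilde f_2>0$. Suppose that $F_\tau=(1-\tau)F+\tau\widetilde F$ has degree at most $n$ for $0<\tau<1$. Then $F_\tau$ is nonlattice and generates an ARMA series of order less than $n$. As $\tau\to0$, the functions $\rho_\tau$ and $D_\tau$ converge to $\rho$ and $D$. By concavity $1\ge\rho_\tau^2\ge(1-\tau)\rho^2$, and $\log\rho^2$ is integrable by the last step in the proof of Lemma~\ref{L:degree}. So $\kappa_\tau\to\kappa$ by dominated convergence, and $g$ and $\Gamma$ converge wherever $D\ne0$. If $F$ has degree at most $n$ and its denominator has degree at most $n-2$, we take $\widetilde F(z)=(z+z^2)/2$.

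We also use the symmetric Markov chain on $\{0,1\}$ with lag one correlation $\varphi\in(-1,1)$. It is a renewal series of order at most one with $f_1,f_2>0$, and
\begin{equation}\label{e:ar1}
\Gamma(\alpha)=\frac1{|1-\varphi e(\alpha)|},\qquad s(\alpha)=\frac{1-\varphi^2}{|1-\varphi e(\alpha)|^2}.
\end{equation}
For $\varphi=0$ it is white noise.

The highest peaks need a lifetime of low degree that is concentrated near a distant point. Battagliola and Peralta (2026a) obtain such laws in continuous time from exponentially damped powers of the Fej\'er kernel, and they reach the quadratic rate in (2026b). The next lemma adapts their idea to the integers.

\begin{lemma}\label{L:clock}
There is an absolute constant $C_1\ge1$ with the following property. For every integer $d\ge2$ and real $\lambda\ge d$, some random variable $W$ in $\{0,1,\ldots\}$ has a rational generating function of degree at most $6d-5$ and satisfies $E(W-\lambda)^2\le C_1^2\lambda^2/d^2$.
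\end{lemma}

\begin{proof}
For $j\ge0$ let $P(W=j)$ be proportional to
\[
w_j=d^{-2x_j}J(x_j),\qquad x_j=\frac{j-\lambda}{2\lambda},\qquad J(x)=\left(\frac{\sin\pi dx}{d\sin\pi x}\right)^6 .
\]
Since $J$ is a trigonometric polynomial of period $1$ and degree $3d-3$, the sequence $w_j$ is a linear combination of $6d-5$ decaying geometric sequences. This gives the degree bound.

At least $\lambda/d$ indices have $|x_j|\le1/(2d)$, and for them $w_j\ge\frac12(2/\pi)^6$. So $\sum_jw_j$ is at least an absolute constant times $\lambda/d$.

Write $x_j=k+y$ with an integer $k\ge0$ and $-1/2\le y<1/2$, and put $t=2d|y|$. Then $J(x_j)\le\min(1,t^{-6})\le64(1+t)^{-6}$, and $d^{-2y}\le d^{2|y|}\le1+t$ by convexity. Also $x_j^2\le(2k^2+d^{-2})(1+t)^2$. For fixed $k$ the numbers $2dy$ lie in a progression with step $d/\lambda\le1$, so the corresponding values of $(1+t)^{-3}$ add up to at most $3\lambda/d$. Hence
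\[
\sum_jx_j^2w_j\le192\,\frac\lambda d\sum_{k\ge0}d^{-2k}(2k^2+d^{-2})=O(\lambda/d^3).
\]
It remains to note that $E(W-\lambda)^2=4\lambda^2\sum_jx_j^2w_j/\sum_jw_j$.
\end{proof}

\begin{proof}[Proof of \eqref{e:sharp} in {\rm\bf Theorem~\ref{T:binom}}]
Generating functions are evaluated at $z=e(\alpha)$. We first choose integers $b,m\in\{1,\ldots,n\}$ with $\|b\alpha\|=\eta$. If $\|\alpha\|\le1/(n+1)$, take $b=1$ and $m=\lceil n/2\rceil$, so that $\|m\alpha\|=m\|\alpha\|$. Otherwise take any such $b$, and let $m$ be the least integer with $m\|\alpha\|\ge1/3$. Then $m\le n$ and $m\|\alpha\|\le2/3$, so $|1-z^m|\ge\sqrt3$.

\emph{Small gain.} For $0<r<1$ let
\[
F(z)=\frac{(1-r)z^m}{1-rz^b},\qquad\widetilde F(z)=\frac{(1-r)(z+z^2)}{2(1-rz^b)} .
\]
Then $\rho^2=r|1-z^b|^2/|1-rz^b|^2$ and $\kappa=r$. For $\alpha\notin\Z$ the gain tends to $|1-z^b|/|1-z^m|$ as $r\to0$. This is at most $2\pi\eta/\sqrt3$ if $\|\alpha\|>1/(n+1)$, and at most $\pi/n$ otherwise. For $\alpha\in\Z$, passing to the limit in \eqref{e:gain} gives $\Gamma^2=\var(L)/(\kappa\mu^2)$. This expression also converges as $\tau\to0$, and it then tends to $1/m^2$ as $r\to0$. In all cases $\inf\Gamma\le4\eta^*$.

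\emph{Large gain.} If $\eta\ge1/10$, use white noise. If $\|\alpha\|\le1/(n+1)$, let $\varphi\to1$ in \eqref{e:ar1} to get $\sup\Gamma\ge1/(2\pi\eta)$. In the remaining case $|z^m-z^b|\ge\sqrt3-2\pi/10>1$. For $F(z)=(1-\epsilon)z^b+\epsilon z^m$ we have $\kappa=\epsilon(1-\epsilon)$ and
\[
\Gamma(\alpha)=\frac{|z^m-z^b|}{|D(\alpha)|}\ge\frac1{2\pi\eta+2\epsilon},
\]
and we let $\epsilon\to0$.

\emph{High peaks.} If $\eta=0$, the last two examples make $s(\alpha)$ unbounded. The first has $s(0)=(1+\varphi)/(1-\varphi)$, and the second has $g(\alpha)=(1-\epsilon)/\epsilon$, while always $s\ge g$.

Let $\eta>0$ and write $\alpha$ as in \eqref{e:approx}. A lifetime equal to $b$ advances the phase by $\eta$. We cancel this drift with occasional lifetimes that set the phase back by about $1/n$. Choose $1\le l\le b$ with $la\equiv-1\pmod b$, and put $x=(1-l\eta)/b\in(0,1/b)$. For any random variable $W$ in $\{0,1,\ldots\}$,
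\[
(l+bW)\alpha\equiv-\xi\pmod 1,\qquad\text{where }\xi=x-\eta W.
\]
Put $S=E\sin2\pi\xi$ and $V=E(1-\cos2\pi\xi)$. Let $A=24C_1$ and $C_0=9\pi A$, and suppose that
\begin{equation}\label{e:tune}
S>0,\qquad V/S\le2\pi C_0/n .
\end{equation}
Since $0<\eta\le1/3$, we can define $\epsilon\in(0,1)$ by $(1-\epsilon)\sin2\pi\eta=\epsilon S$. Let
\begin{equation}\label{e:mix}
F(z)=(1-\epsilon)z^b+\epsilon\,Ez^{l+bW}.
\end{equation}
Then $\chi(\alpha)$ is real, so $g(\alpha)=2/D(\alpha)-1$, and
\[
0<D(\alpha)=(1-\epsilon)(1-\cos2\pi\eta)+\epsilon V\le2\pi^2\eta^2+2\pi\eta\frac VS\le2\pi^2(1+2C_0)\frac\eta n .
\]
White noise is also available, so $\sup s(\alpha)\ge\max(1,g(\alpha))\ge1/D(\alpha)$. This proves the claim whenever we can arrange \eqref{e:tune} with $F$ of degree at most $n$ and with denominator of degree at most $n-2$. We do so in two cases and treat the third directly.

First let $n\ge C_0b$. Take $W$ from Lemma~\ref{L:clock} with
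\[
d=\Bigl\lfloor\frac n{6b}\Bigr\rfloor\ge\frac n{12b}\ge2,\qquad\lambda=\frac{x-A/n}\eta .
\]
Since $x\ge1/b-1/n$, we have $1/(2b)\le\eta\lambda\le1/b$, and so $\lambda\ge n/(2b)\ge d$. The denominator of \eqref{e:mix} has degree at most $b(6d-5)\le n-2$, and the numerator has degree at most $b(6d-4)\le n$. The variable $\xi-A/n=\eta(\lambda-W)$ has $L^2$ norm at most $C_1/(bd)\le A/(2n)$. Hence $E\xi\ge A/(2n)$ and $E\xi^2\le9A^2/(4n^2)$. The inequalities $1-\cos y\le y^2/2$, $\sin y\ge y-y^2/2$ and $n\ge9\pi A$ now give
\[
V\le\frac{9\pi^2A^2}{2n^2},\qquad S\ge\frac{\pi A}n-\frac{9\pi^2A^2}{2n^2}\ge\frac{\pi A}{2n},
\]
and \eqref{e:tune} follows.

Next let $n<C_0b$ and $b\ge3$. Take $W=0$, so that $F$ is a polynomial of degree $b$. As $0<x<1/b\le1/3$, we have $S>0$ and $V/S=\tan\pi x\le2\pi/b$, which gives \eqref{e:tune}.

Finally let $n<C_0b$ and $b\le2$. Then $z=\pm e(\eta/b)$, and \eqref{e:ar1} with $\varphi=\pm(1-\eta)$ gives
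\[
s(\alpha)\ge\frac\eta{(\eta+2\pi\eta)^2}\ge\frac1{54\eta}\ge\frac n{108\,C_0\,\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the converse in {\rm\bf Theorem~\ref{T:order}}]
We may assume $c\le1$ in \eqref{e:sharp}. Let $k$ attain the minimum $N=N(\alpha,H)$ and put $n=\lceil N/c\rceil+1$. Then $n\ge k$, so $\eta_n(\alpha)\le\|k\alpha\|<N/H$ and $cn/\eta_n(\alpha)>H$. By \eqref{e:sharp}, some binomial renewal series of order at most $n-1\le2N/c$ has $s(\alpha)\ge H$.
\end{proof}

Our last examples explain why the bounds concern the ratio $\theta/\phi$ and not the zeros of its numerator or denominator.

\begin{theorem}\label{T:roots}
Let $\psi$ be a real polynomial of degree $p\ge1$ with $\psi(0)=1$ and all zeros outside the unit circle. Let $\phi$ and $\theta$ be real polynomials of degree $p$ with constant term $1$ and no common zeros. If their coefficients are close enough to those of $\psi$, then they are the characteristic polynomials of a binomial renewal series. In particular, $\psi$ occurs both as an autoregressive and as a moving average polynomial of an ARMA$(p,p)$ binomial renewal series.
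\end{theorem}

\begin{proof}
Choose $1<1/r<R<R'$ so that $\psi$ has no zeros in $|z|\le R'$. All limits are taken as $\phi,\theta\to\psi$. The function $\theta(z)\theta(1/z)/(\phi(z)\phi(1/z))=\sum_hc_hz^h$ tends to $1$ uniformly on $1/R'\le|z|\le R'$. By Cauchy's estimates, $A(z)=\sum_{h\ge0}c_hz^h/c_0$ tends to $1$ uniformly on $|z|\le R$. Put
\[
B(z)=1-r+r(1-z)A(z),\qquad F(z)=1-\frac{1-z}{B(z)} .
\]
Then $B(z)\to1-rz$. By Rouch\'e's theorem $B$ eventually has exactly one zero $x$ in $|z|\le R$. It is real and simple, and $x\to1/r$. Hence $F(z)=\beta/(1-z/x)+F_0(z)$, where $F_0$ is analytic in $|z|\le R$ and
\[
\beta=\frac{1-x}{xB'(x)}\to\frac{1-r}r>0 .
\]
On $|z|=R$ the function $F$ tends uniformly to $(1-r)z/(1-rz)$, so $F_0$ tends uniformly to a constant. The Taylor coefficients of $F$ are therefore $f_j=\beta x^{-j}+o(1)R^{-j}$, uniformly in $j\ge1$, and eventually all of them are positive. Since $F(0)=0$ and $F(1)=1$, they define a nonlattice lifetime with mean $\mu=F'(1)=1/(1-r)$. Finally,
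\[
\frac1{1-F(z)}-\frac1{\mu(1-z)}=rA(z),
\]
so by \eqref{e:cov} the generated series has autocorrelations $c_h/c_0$.
\end{proof}

\section{Conclusions}\label{s6}

For nonlattice lifetimes of finite mean we found, up to absolute constants, the ARMA order that the renewal method needs for a spectral peak of given height and frequency. Allowing different lifetimes lowers this order by at most a constant factor. The obstruction can be seen in inequality \eqref{e:49}, which may be checked on a fitted spectrum before any lifetime is sought.

We did not try to optimize the constants, and their best values are open. We also do not know whether $\eta_{8m}$ in \eqref{e:het} can be replaced by $\eta_{m+1}$, as it can for identical lifetimes. This would show that mixing different lifetimes never produces unbounded peaks at a new frequency.

\end{document}
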